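# Safe Non-Stochastic Control Without Paying for Moving Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online control of a linear system under adversarial noise, convex losses, and time-varying constraints that may never be violated. Zhou and Tzoumas bounded the dynamic regret of this problem by $O(\sqrt T(1+C_T+S_T))$, where $C_T$ is the path length of the comparator gains and $S_T$ measures the motion of the set of safe gains. The constraints alone can force both quantities to be linear in $T$. For the same regret and under the same assumptions, we prove the bound $O(\sqrt{T(1+N_T)})$. Here $N_T\le C_T$ is the shortest path length of a sequence of *nominal*, possibly unsafe, gains that a safety filter turns into the comparator. It can be zero when $C_T$ and $S_T$ are linear in $T$. The bound is minimax optimal in $T$ and $N_T$, and optimal in the dimensions up to a logarithm of the state dimension. For exp-concave losses, including quadratic ones, we obtain $\tilde O(1+T^{1/3}N_T^{2/3})$. Our algorithms are exponential in the dimensions, and we show that a standard cryptographic assumption rules out polynomial time.

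## I. Introduction

A robot flying through a cluttered space usually runs a nominal feedback law behind a *safety filter*, which replaces each unsafe command by the nearest safe one [8]. Actuator saturation is the simplest such filter. A learning controller should do as well as the best design of this kind. Two difficulties stand in the way.

*Challenge I: Constraints Force Motion.* The set of safe gains changes with the obstacles and with the state. A filtered controller may therefore change its effective gain at every step while its nominal gain stays fixed. Regret bounds that charge for this motion become vacuous.

*Challenge II: Filtering Destroys Convexity.* A loss that is convex in the input is generally not convex in the nominal gain. The usual analysis of gradient descent does not apply.

Zhou and Tzoumas [1] formulated *Safe Non-Stochastic Control* (Safe-NSC). They showed that their algorithm, Safe-OGD, is always safe and has dynamic regret $O(\sqrt T(1+C_T+S_T))$, and they left the optimality of this bound open.

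**Contributions.** We strengthen their theorem and determine the optimal rate.

- *Algorithmic Contributions:* We give *Safe Multiscale Descent* (Safe-MSD). It runs mirror descent on distributions over nominal gains, with a divergence that compares distributions at many smoothing scales (Section IV).
- *Technical Contributions:* We remove $S_T$, move the path length under the square root, and replace it by the smaller nominal path length $N_T$, with no factor $\log T$ (Theorem 1). We prove lower bounds (Theorem 2), a faster rate for exp-concave losses (Theorem 3), and a computational barrier (Proposition 2).

**Example.** On a scalar instance, Safe-OGD has linear regret for every step size, while Safe-MSD has regret $O(\sqrt T)$ against the clairvoyant optimum (Section VI).

## II. Related Work

We discuss online control, dynamic regret in online convex optimization (OCO), and non-convex online learning.

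**Online learning for control.** The closest results are [1] and its extension to control-affine systems [2]. Both have the rate $O(\sqrt T(1+C_T+S_T))$. Another line of work evaluates a benchmark policy along its own trajectory [3], [6], also under fixed constraints [4], [5]. That regret differs from the one in [1], [2], which we keep. Schiffer and Janson [7] use clipped linear controllers as a benchmark for scalar systems with unknown dynamics and stochastic noise. Our benchmark is a multivariate, time-varying form of theirs.

**Dynamic regret in OCO.**

*a) Fixed domains.* Gradient descent has regret $O(\sqrt T(1+C_T))$ [9], and aggregating step sizes gives the optimal $O(\sqrt{T(1+C_T)})$ [10]. Exp-concave losses allow $\tilde O(1+T^{1/3}C_T^{2/3})$ [13], [14], with the optimal dimension factor found in [15].

*b) Changing domains.* Removing $S_T$ while keeping $C_T$ needs little beyond known tools. One can treat projection as a dynamical model in the sense of [10], [11], or use a reduction for varying constraint sets [12]. We include a short proof of that part. Our main contribution is the passage from $C_T$ to $N_T$, which these tools do not provide.

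**Non-convex online learning.** The dynamic bounds in [18], [19] depend on the variation of the losses, which can be linear in $T$ here. Benchmarks that adapt to the available actions appear in the sleeping experts problem [16], where they also cause computational hardness [17]. For a fixed nominal gain, sequential complexity bounds [20] give $\tilde O(\sqrt T)$ regret non-constructively. Our method draws on online chaining [21], multiscale entropic regularization [22], and the smoothed comparators of [14].

## III. Problem Formulation

We use the model of [1]. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Euclidean (or Frobenius) projection is denoted by $\Pi$.

**Linear Time-Varying System.** The state $x_t\in\mathbb R^{d_x}$ and the input $u_t\in\mathbb R^{d_u}$ obey
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad t=1,\dots,T.$$
Constants $\kappa>0$ and $\gamma\in(0,1)$ are given.

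**Assumption 1** (Known System and Bounded Noise). $A_t$ and $B_t$ are known at time $t$. Also $\|B_t\|\le\kappa_B$, $\|w_t\|\le W$, and $\|x_1\|\le W/\gamma$.

The analysis in [1] takes $x_1=0$.

**Safety Constraints.** We require $u_t\in\mathcal U_t$ and $x_{t+1}\in\mathcal S_{t+1}$. These closed convex sets are revealed before $u_t$ is chosen.

**Linear-Feedback Control Policy.** The input is $u_t=-K_tx_t$ with $K_t\in\mathcal K_t$, where
$$\begin{aligned}\mathcal K_t=\{K:\ &\|K\|\le\kappa,\quad \|A_t-B_tK\|\le1-\gamma,\quad -Kx_t\in\mathcal U_t,\\ &(A_t-B_tK)x_t+w\in\mathcal S_{t+1}\text{ whenever }\|w\|\le W\}.\end{aligned}$$
The corresponding inputs form the set $\mathcal V_t=\{-Kx_t:K\in\mathcal K_t\}$. Both sets are compact and convex.

**Assumption 2** (Recursive Feasibility). Every $\mathcal K_t$ is nonempty.

**Loss Function.** The loss $c_t(x_{t+1},u_t)$ and the noise $w_t$ are revealed after $u_t$ is chosen. Let $D=\max\{1,\kappa\}W/\gamma$.

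**Assumption 3** (Convex Loss with Bounded Gradient). Each $c_t$ is convex and differentiable. If $\|x\|,\|u\|\le D$, then $\|\nabla_xc_t\|,\|\nabla_uc_t\|\le GD$.

We write $F_t(u)=c_t(A_tx_t+B_tu+w_t,\,u)$ and
$$X=W/\gamma,\quad L=(1+\kappa_B)GD,\quad d=\min\{d_x,d_u\},\quad R=\kappa\sqrt d,\quad n=d_xd_u.$$
Every $K\in\mathcal K_t$ has $\|K\|_F\le R$.

**Control Performance Metric.** As in [1], the comparator acts from the state that the system actually reached.

**Definition 1** (Dynamic Regret [1]). For comparators $K_t^\star\in\mathcal K_t$ and $u_t^\star=-K_t^\star x_t$, let
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(F_t(u_t)-F_t(u_t^\star)\big),\qquad C_T=\sum_{t=2}^T\|K^\star_t-K^\star_{t-1}\|_F.$$

**Definition 2** (Safety Filter and Nominal Path Length). For any $M\in\mathbb R^{d_u\times d_x}$, let $\phi_t(M)=\Pi_{\mathcal V_t}(-Mx_t)$. The *nominal path length* of the comparators is
$$N_T=\min\Big\{\sum_{t=2}^T\|M_t-M_{t-1}\|_F:\ \|M_t\|_F\le R\text{ and }\phi_t(M_t)=u_t^\star\text{ for all }t\Big\}.$$

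The choice $M_t=K_t^\star$ is admissible, so $N_T\le C_T\le2R(T-1)$. The minimum is attained by compactness. Conversely, every nominal sequence, safe or not, defines a valid comparator through the filter.

**Remark 1** (Saturation). The two lengths differ even under fixed constraints. Take the scalar nominal gain $1$, the constraint $|u|\le1/2$, and states alternating between $1/2$ and $1$. The filtered gain alternates between $1$ and $1/2$, so $C_T=(T-1)/2$ and $N_T=0$.

**Problem 1** (Safe-NSC). Choose $K_t\in\mathcal K_t$ online so that $\mathrm{Reg}_T$ is small for all comparator sequences at once.

## IV. Safe-MSD Algorithm

Safe-MSD averages the inputs proposed by several learners. The main learner, MSD, has a center $M^\circ$, a radius $\rho$, a horizon $\tau$, and a step parameter $\xi$.

Let $\mathcal B=\{M:\|M-M^\circ\|_F\le\rho\}$. Let $\mathcal G\subset\mathcal B$ be a $(\rho/\tau)$-net that contains $M^\circ$. By the volume bound, we may take $|\mathcal G|\le(3\tau)^n$.

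Let $Z\in\mathbb R^{d_u\times d_x}$ have density proportional to $e^{-\Phi}$, where
$$\Phi(z)=\sqrt{n^2+n\|z\|_F^2}.$$
This kernel is close to Gaussian near the origin, which keeps the dependence on $d_x$ logarithmic. Its exponential tails make the fine scales summable, which avoids a factor $\log T$. Set
$$\sigma_j=\frac{2^{-j}\rho}{\sqrt{d_u}},\qquad \theta_j=\min\{1,2^{-j}\sqrt{d_x}\}^{1/2},\qquad J=\lceil\log_2\tau\rceil.$$
Splitting the sum at $j=\lceil\frac12\log_2d_x\rceil$ gives
$$\sum_{j\ge0}\theta_j\le\Big\lceil\tfrac12\log_2d_x\Big\rceil+\frac1{1-2^{-1/2}}\le\Theta:=\frac{9+\log_2d_x}{2}.\tag{1}$$

For a finitely supported distribution $\mu$ on $\mathcal B$, let $p_{j,\mu}$ be the density of $M+\sigma_jZ$, with $M\sim\mu$ independent of $Z$. Define
$$\Delta(\nu,\mu)=\sum_{j=0}^J\frac{\sigma_j^2}{\theta_j}\,\mathrm{KL}(p_{j,\nu}\,\|\,p_{j,\mu}).$$
We write $\mu(\ell)=\sum_M\mu(M)\ell(M)$, and $\delta_M$ for a point mass.

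> **Algorithm 1: MSD$(M^\circ,\rho,\tau,\xi)$.**
> Set $\mu_1=\delta_{M^\circ}$ and $\eta=\xi\rho/(LX\sqrt{d_u\tau})$. At step $t$:
> 1. Propose $v_t=\sum_{M\in\mathcal G}\mu_t(M)\phi_t(M)$.
> 2. Receive a vector $g_t$ and set $\ell_t(M)=\langle g_t,\phi_t(M)\rangle$.
> 3. Let $\mu_{t+1}$ minimize $\eta\,\mu(\ell_t)+\Delta(\mu,\mu_t)$ over distributions $\mu$ on $\mathcal G$.

The second learner is Safe-OGD on linearized losses. With step size $\alpha$ and $Y_1=0$, it computes
$$\hat K_t=\Pi_{\mathcal K_t}(Y_t),\qquad v_t=-\hat K_tx_t,\qquad Y_{t+1}=\hat K_t+\alpha g_tx_t^\top.\tag{2}$$
We aggregate over step sizes as in [10].

> **Algorithm 2: Safe-MSD.**
> For $i=1,\dots,\lfloor\log_2\sqrt{2T}\rfloor+1$, create MSD$(0,R,T,2^i)$ and a learner (2) with $\alpha=2^iR/(LX\sqrt T)$. Give each of the two the weight $2^{-i-1}$. At step $t$:
> 1. Form $\mathcal K_t$ and $\mathcal V_t$, and collect the proposals.
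> 2. Apply their normalized weighted average $u_t$, through any $K_t\in\mathcal K_t$ with $-K_tx_t=u_t$.
> 3. Compute $g_t=\nabla F_t(u_t)$ and send it to every learner.
> 4. Multiply each learner's weight by $\exp(-\langle g_t,v_t\rangle/(LXR\sqrt T))$, where $v_t$ is its proposal.

**Lemma 1** (Safety and Boundedness). Suppose each $u_t$ is a convex combination of points of $\mathcal V_t$. Then $u_t=-K_tx_t$ for some $K_t\in\mathcal K_t$, all constraints hold, and $\|x_t\|\le X$. Moreover, $F_t$ is convex, and every $u\in\mathcal V_t$ has $\|u\|\le\kappa X$ and $\|\nabla F_t(u)\|\le L$.

*Proof:* Convexity gives $u_t\in\mathcal V_t$, which yields $K_t$ and safety. If $\|x_t\|\le X$, then every $u\in\mathcal V_t$ has norm at most $\kappa X$ and leads to a state of norm at most $(1-\gamma)X+W=X$. Induction gives the state bound. Finally, $F_t$ is a convex function composed with an affine map, and Assumption 3 bounds $\nabla F_t=B_t^\top\nabla_xc_t+\nabla_uc_t$. ∎

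## V. Dynamic Regret Analysis

We prove the main bound, show that it is optimal, and then treat curved losses. We use the notation
$$\Lambda=\sqrt{d_u}\,(10+\log_2d_x).$$
Lemmas 2–5 are in Appendix A.

### A. Dynamic Regret Bound of Safe-MSD

**Theorem 1** (Dynamic Regret Bound of Safe-MSD). Under Assumptions 1–3, Safe-MSD never violates a constraint. Simultaneously for all $(K_1^\star,\dots,K_T^\star)\in\mathcal K_1\times\dots\times\mathcal K_T$,
$$\boxed{\ \mathrm{Reg}_T\le5LX\sqrt{RT}\,\min\Big\{\sqrt{R+C_T},\ \Lambda\sqrt{R+N_T}\Big\}.\ }\tag{3}$$
In particular, $\mathrm{Reg}_T=O(\sqrt{T(1+N_T)})$, without prior knowledge of $N_T$.

*Proof:* Safety follows from Lemma 1. By convexity, $\mathrm{Reg}_T\le\sum_t\langle g_t,u_t-u_t^\star\rangle$. All estimates below hold for each realized sequence, so the noise, losses, and constraints may be chosen adaptively.

*Step 1: The multiscale learner.* Run MSD$(M^\circ,\rho,\tau,\xi)$ for at most $\tau$ steps, on any vectors with $\|g_t\|\le L$. We claim that every sequence $M_t\in\mathcal B$ of path length $P$ satisfies
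$$\sum_t\langle g_t,v_t-\phi_t(M_t)\rangle\le LX\rho\left[\Theta\sqrt{d_u\tau}\Big(\frac{6+2P/\rho}{\xi}+\frac{9\xi}4\Big)+6\right].\tag{4}$$

Projection is nonexpansive, so for all matrices $M,M'$,
$$|\ell_t(M)-\ell_t(M')|\le L\|(M-M')x_t\|.\tag{5}$$
Choose $\hat M_t\in\mathcal G$ within distance $\rho/\tau$ of $M_t$, and put $\nu_t=\delta_{\hat M_t}$. The rounded sequence has path length at most $P+2\rho$, and $\nu_t(\ell_t)\le\ell_t(M_t)+LX\rho/\tau$.

Write $\Delta_t=\Delta(\mu_{t+1},\mu_t)$. Lemmas 4 and 5 give, respectively,
$$\begin{aligned}\mu_t(\ell_t)-\mu_{t+1}(\ell_t)&\le3LX\sqrt{d_u\Theta\Delta_t}+5LX\rho/\tau,\\ \mu_{t+1}(\ell_t)-\nu_t(\ell_t)&\le\big(\Delta(\nu_t,\mu_t)-\Delta(\nu_t,\mu_{t+1})-\Delta_t\big)/\eta.\end{aligned}$$
We add these and use $b\sqrt y-y/\eta\le\eta b^2/4$. Since $\mu_t(\ell_t)=\langle g_t,v_t\rangle$,
$$\langle g_t,v_t-\phi_t(M_t)\rangle\le\frac{\Delta(\nu_t,\mu_t)-\Delta(\nu_t,\mu_{t+1})}{\eta}+\frac94\eta L^2X^2d_u\Theta+\frac{6LX\rho}{\tau}.\tag{6}$$

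By Lemma 3, the map $M\mapsto\Delta(\delta_M,\mu)$ is $2\rho\Theta$-Lipschitz on $\mathcal B$ for every $\mu$. Also $\Delta\ge0$ and $\Delta(\delta_{M^\circ},\mu_1)=0$. Hence the numerators in the first term of (6) sum to at most
$$\Delta(\nu_1,\mu_1)+\sum_{t\ge2}\big(\Delta(\nu_t,\mu_t)-\Delta(\nu_{t-1},\mu_t)\big)\le2\rho\Theta(3\rho+P).$$
Summing (6) and substituting $\eta$ proves (4).

*Step 2: The gradient learner.* Since $K_t^\star\in\mathcal K_t$, we have $\|\hat K_t-K_t^\star\|_F\le\|Y_t-K_t^\star\|_F$. Expanding the update (2) therefore gives
$$2\alpha\langle g_t,v_t-u_t^\star\rangle\le\|Y_t-K_t^\star\|_F^2-\|Y_{t+1}-K_t^\star\|_F^2+\alpha^2L^2X^2.$$
As $Y_1=0$ and $\|Y_t\|_F\le R+\alpha LX$, the differences of squares sum to at most
$$\|K_T^\star\|_F^2-2\sum_{t=2}^T\langle Y_t,K_t^\star-K_{t-1}^\star\rangle\le R^2+2(R+\alpha LX)C_T.$$
Thus
$$\sum_t\langle g_t,v_t-u_t^\star\rangle\le\frac{R^2+2RC_T}{2\alpha}+LXC_T+\frac{\alpha L^2X^2T}2.\tag{7}$$

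*Step 3: Aggregation.* Every proposal has $|\langle g_t,v_t\rangle|\le LXR$. For losses in $[-b,b]$, exponential weights with rate $\lambda$ has regret at most $\lambda^{-1}\ln(1/\pi)+\lambda Tb^2/2$ against an expert of prior weight at least $\pi$ [23, Ch. 2]. Our initial weights sum to at most one, so normalization only increases them.

Given $r\in[1,\sqrt{2T}]$, choose the index $i$ with $r<2^i\le2r$. For either learner with this index,
$$\sum_t\langle g_t,u_t-v_t\rangle\le LXR\sqrt T\,\big(\ln(4r)+\tfrac12\big)\le2rLXR\sqrt T.\tag{8}$$

First take $r=\sqrt{1+C_T/R}$. Since $C_T\le2RT$, we have $C_T\le\sqrt2\,rR\sqrt T$. The right side of (7) is then at most
$$LXR\sqrt T\,\big(r^2/2^i+2^i/2+\sqrt2\,r\big)\le3rLXR\sqrt T.$$
Adding (8) proves the first bound in (3).

Next take $r=\sqrt{1+N_T/R}$. Apply (4) to a minimizing sequence in Definition 2, with $\rho=R$, $\tau=T$, and $\xi=2^i$. For $r<\xi\le2r$ we have $6r^2/\xi+9\xi/4\le33r/4$. Adding (8) gives
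$$\mathrm{Reg}_T\le\big(\tfrac{33}4\Theta\sqrt{d_u}+8\big)\,rLXR\sqrt T\le5\Lambda\,rLXR\sqrt T.\qquad∎$$

For comparison, $LX$ bounds the gradient of the loss with respect to the gain. With this gradient bound and a step size balancing its terms, the bound of [1] has order $LX\sqrt{RT(R+C_T+S_T)}$. The bound (3) is never larger in order. It can be $O(\sqrt T)$ when the former is $\Omega(T)$.

**Remark 2** (Control-Affine Systems). The proof uses the dynamics only through Lemma 1 and the fact that $\mathcal K_t$ is a closed convex subset of $\{\|K\|\le\kappa\}$. It therefore also applies to the state-feedback setting of [2], with the state and gradient bounds assumed there.

### B. Optimality of the Bound

**Theorem 2** (Lower Bounds). Fix $d_x,d_u,T,\kappa,\gamma,W,G$, and $P\ge0$. For each statement below, there is a random instance with polytopic constraints and linear losses that satisfies Assumptions 1–3. It comes with comparators such that the statement holds for every safe, possibly randomized, controller.

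(a) $C_T\le P$ and $\ \mathbb E\,\mathrm{Reg}_T\ge\frac14GDX\min\{\kappa T,\sqrt{RT(R+P)}\}$.

(b) $N_T\le P$ and $\ \mathbb E\,\mathrm{Reg}_T\ge\frac1{120}GDX\min\{\kappa T,\sqrt{d_uRT(R+P)}\}$.

*Proof:* The states follow a deterministic schedule $x_t=Xe_{i(t)}$, where $e_i$ denotes a coordinate vector. To realize it, take $B_t=0$, $w_t=\gamma x_{t+1}$, and $A_t=(1-\gamma)O_t$, with $O_t$ a permutation matrix such that $O_tx_t=x_{t+1}$. There are no state constraints. After rescaling states, gains, and losses, we may assume $X=\kappa=GD=1$. Then $R^2=d$.

*Common structure.* Each nonzero loss has the form $\varepsilon_t\langle e,u\rangle$ for a unit vector $e$ and a fresh uniform sign $\varepsilon_t$. Every safe controller therefore has expected loss zero.

We use $E=1+\lfloor P/(2R)\rfloor\ge(1+P/R)/3$ epochs. A sequence in the ball of radius $R$ that is constant on each epoch has path length at most $P$. The epochs are divided into $Q$ cells in total. We play the first $Q'=\min\{Q,T\}$ cells, each for $m=\lfloor T/Q'\rfloor\ge T/(2Q')$ steps. Any remaining steps repeat the last state and constraints with zero loss.

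Let $\Sigma$ denote the sum of the signs in a cell. Khintchine's inequality gives $\mathbb E|\Sigma|\ge\sqrt{m/2}$ for each cell played. Hence
$$\mathbb E\sum_{\text{cells}}|\Sigma|\ge\tfrac12\min\{T,\sqrt{QT}\}.\tag{9}$$
Unplayed cells have $\Sigma=0$, and we set $\operatorname{sign}0=1$.

*(a)* This is the block argument of [10]. Let $\mathcal U_t=[-1,1]^{d_u}$, so that $\mathcal K_t=\{\|K\|\le1\}$. Each epoch has $d$ cells. In cell $i$, the state is $e_i$ and the loss is $\varepsilon_t\langle e_i,u\rangle$. The rectangular diagonal gain with entries $\operatorname{sign}\Sigma_i$ has loss $-|\Sigma_i|$ in cell $i$. Since $Q=dE\ge R(R+P)/3$, the claim follows from (9).

*(b)* If $d_u<12$, use (a) and $N_T\le C_T$. Otherwise put
$$b=\min\{d_x,\lfloor d_u/2\rfloor\}\ge d/3,\qquad q=\lfloor d_u/12\rfloor\ge d_u/24.$$
Each epoch has $b$ blocks of $q$ cells. Fix a unit vector $e\in\mathbb R^{d_u}$. The loss in every cell is $\varepsilon_t\langle e,u\rangle$, and the state in block $i$ is $e_i$. At the end of block $i$ we will define column $i$ of that epoch's nominal gain.

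At the start of a block, consider the subspace orthogonal to $e$ and to the columns already defined in this epoch. Its dimension $k$ is at least $d_u/2$. In it, take a maximal family of unit vectors with pairwise inner products at most $1/2$. The caps $\{y:\langle y,v\rangle>1/2\}$ around its members cover the unit sphere, and each has normalized measure at most $\exp(-k/8)$ [25, Lemma 2.2]. The family thus has at least $\exp(d_u/16)\ge2^q$ members. Label $2^q$ of them as $v_s$, for $s\in\{\pm1\}^q$.

In cell $j$ of the block, set
$$\mathcal U_t=\operatorname{conv}\{y_s:s\in\{\pm1\}^q\},\qquad y_s=\tfrac12v_s+\tfrac14s_je.$$
This polytope lies in the unit ball, so $\mathcal V_t=\mathcal U_t$. For $s'\ne s$,
$$\langle v_s-y_s,\,y_{s'}-y_s\rangle=\frac{\langle v_s,v_{s'}\rangle-1}4+\frac{1-s_js'_j}{16}\le0.$$
Hence $\Pi_{\mathcal V_t}(v_s)=y_s$.

At the end of the block, let $s_j=-\operatorname{sign}\Sigma_j$ for each $j$, and define column $i$ to be $-v_s$. The filtered input then has loss $-|\Sigma_j|/4$ in cell $j$. Set all other columns to zero. The nominal gain has operator norm at most $1$ and Frobenius norm at most $\sqrt b\le R$, so $N_T\le P$. Finally, $Q=Ebq\ge d_uR(R+P)/216$, and the claim follows from (9) because $8\sqrt{216}<120$. ∎

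Lemma 1 gives the trivial bound $\mathrm{Reg}_T\le2LX\kappa T$. For bounded $\kappa_B$, Theorems 1 and 2 therefore determine the minimax regret:

- Under $C_T\le P$, it is $LX\min\{\kappa T,\sqrt{RT(R+P)}\}$ up to a constant.
- Under $N_T\le P$, it is $LX\min\{\kappa T,\sqrt{d_uRT(R+P)}\}$ up to a factor $O(\log(2d_x))$.

In particular, the factor $\sqrt{d_u}$ in $\Lambda$ cannot be removed.

### C. Regret Bound for Exp-Concave Losses

Suppose now that $F_t$ is $a$-exp-concave on $\mathcal V_t$ for a known $a>0$, meaning that $e^{-aF_t}$ is concave there. This covers the quadratic losses of [1]. Indeed, if $F_t$ is the squared norm of an affine map and $F_t\le\beta D^2$, then $\nabla F_t\nabla F_t^\top\preceq2\beta D^2\nabla^2F_t$. So $a=1/(2\beta D^2)$ works.

**Theorem 3** (Fast Rate). Let $\Gamma=n\ln(3T)/a$. Under Assumptions 1–3 and $a$-exp-concavity, there is a safe controller that satisfies, for all comparators at once,
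$$\mathrm{Reg}_T\le10\Gamma+34\Lambda LXR+27(\Gamma T)^{1/3}(\Lambda LXN_T)^{2/3}.$$
In particular, its regret against every filtered fixed gain of Frobenius norm at most $R$ is $O(\log T)$.

*Proof:* We aggregate restarted local copies of MSD. The restarts follow [24], and the partition of the comparator follows [13].

*The controller.* Fix an $(R/T)$-net of $\{\|M\|_F\le R\}$ with at most $(3T)^n$ points. A *label* is a triple $(M^\circ,\rho,\tau)$, where $M^\circ$ is in this net, $\rho\in\{kR/T:1\le k\le3T^2\}$, and $\tau\in\{1,\dots,T\}$. A *schedule* partitions the horizon into intervals and gives each interval a label whose $\tau$ is at least its length.

Each schedule acts as an expert. On each interval it runs a fresh MSD$(M^\circ,\rho,\tau,1)$, with $g_t$ the gradient of $F_t$ at its own proposal.

There are at most $3T^4(3T)^n\le\frac12(3T)^{n+4}$ choices of a length and a label. Give a schedule with $k$ intervals the prior weight $(3T)^{-(n+4)k}$. These weights sum to at most one. The controller applies the weighted average of the proposals and multiplies each weight by $e^{-aF_t(v_t)}$. It is safe by Lemma 1.

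By concavity, $e^{-aF_t(u_t)}$ is at least the factor by which the total weight changes at step $t$. Multiplying over $t$ shows that the regret against a schedule with $k$ intervals is at most $k(n+4)\ln(3T)/a\le5k\Gamma$.

*A good schedule.* Let $M_t$ attain $N_T$, and fix an integer $s\in[1,T]$. Greedily form maximal intervals with internal path length at most $N_T/s$. Each interval but the last, together with the jump that follows it, uses more than $N_T/s$ of the path. So there are at most $s$ intervals. Cutting also at the multiples of $\tau=\lceil T/s\rceil$ leaves at most $2s$ intervals.

On each interval, let $M^\circ$ be the net point nearest to the first $M_t$. Let $\rho$ be the least allowed radius that is at least $N_T/s+R/T$. The nominal gains stay in $\mathcal B$, and their path length is at most $\rho$. By convexity and (4), the regret on the interval is at most
$$LX\rho\big(\tfrac{41}4\Theta\sqrt{d_u\tau}+6\big)\le6\Lambda LX\rho\sqrt\tau.$$
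Since $\rho\le N_T/s+2R/T$ and $\tau\le2T/s$,
$$\mathrm{Reg}_T\le10s\Gamma+17\Lambda LXN_T\sqrt{T/s}+34\Lambda LXR.$$

Let $s^\star=(\Lambda LXN_T\sqrt T/\Gamma)^{2/3}$. If $s^\star\le T$, take $s=\max\{1,\lceil s^\star\rceil\}$. This gives $10\Gamma+27\Gamma s^\star+34\Lambda LXR$, which is the claim. If $s^\star>T$, use $T$ singleton intervals with $\rho=R/T$ and $\tau=1$. The regret is then at most $5T\Gamma+6\Lambda LXR\le5\Gamma s^\star+6\Lambda LXR$. ∎

The exponents of $T$ and $N_T$ are optimal. For decisions $u\in[-\frac12,\frac12]$ and losses $\frac12(u\pm1)^2$, the minimax regret against path length $P\le T$ is $\Omega(T^{1/3}P^{2/3})$ [15]. That problem is the scalar case of Safe-NSC with $A_t=B_t=0$, $x_t=1$, and $\kappa=1/2$. We do not claim that the dimension factor in Theorem 3 is optimal.

### D. Regret Bounds in the Time-Invariant Domain Case

**Remark 3** (Fixed Domain). If $\mathcal K_1=\dots=\mathcal K_T$, the bound of [1] becomes the rate $O(\sqrt T(1+C_T))$ of [9]. The bound (3) recovers the optimal rate $O(\sqrt{T(1+C_T)})$ of [10]. The instance in Theorem 2(a) has a fixed domain. Thus, when comparators are measured by $C_T$, moving constraints do not increase the order of the minimax regret.

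## VI. An Analytical Example

The gap between the two algorithms appears in their actual regret as well as in their bounds.

**Setup.** Let $d_x=d_u=1$, $A_t=B_t=0$, $\kappa=W=1$, $\gamma=1/2$, and $x_1=w_t=1$. At odd steps, $\mathcal U_t=[-1,-\frac12]$ and $c_t=0$. At even steps, $\mathcal U_t=[0,1]$ and $c_t(x,u)=-u$. There are no state constraints.

**Proposition 1** (Separation). On this instance, every safe comparator has $C_T\ge(T-1)/2$. There is a comparator that minimizes every loss and has $N_T=0$. Against it, Safe-MSD has regret $O(\sqrt T)$, while Safe-OGD has regret $\lfloor T/2\rfloor$ for every initialization and every sequence of step sizes.

*Proof:* The sets $\mathcal K_t$ alternate between $[\frac12,1]$ and $[-1,0]$, which gives the first claim. The nominal gain $-1$ is filtered to the input $-\frac12$ at odd steps and $1$ at even steps. These inputs are optimal, and Theorem 1 applies with $N_T=0$.

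At an odd step, Safe-OGD holds a gain in $[\frac12,1]$ and sees a zero gradient. Projection onto $[-1,0]$ then gives the gain $0$. It therefore loses $1$ relative to the comparator at each even step. ∎

Every average of copies of Safe-OGD also plays $0$ at even steps, so aggregating step sizes does not close this gap.

## VII. Conclusion

The dynamic regret of Safe-NSC is $O(\sqrt{T(1+N_T)})$, so motion that the safety filter imposes on the comparator need not be charged (Theorem 1). This rate is optimal (Theorem 2), and exp-concavity improves it to $\tilde O(1+T^{1/3}N_T^{2/3})$ (Theorem 3).

**Future Work.** A factor $O(\log(2d_x))$ separates Theorem 1 from Theorem 2(b). Like [1], we assume recursive feasibility and evaluate comparators from the realized state. Comparing against their own trajectories is a separate problem. In view of Appendix B, it would also be useful to identify structured instances on which the bound in $N_T$ can be attained efficiently.

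## Appendix

**Notation.** We identify matrices with vectors in $\mathbb R^n$. All distributions $\mu,\nu$ are finitely supported in $\mathcal B$.

### A. Supporting Lemmas

**Lemma 2** (The Kernel). We have $\|\nabla\Phi\|_F\le\sqrt n$, and $\nabla\Phi$ is $1$-Lipschitz. Moreover, $\mathbb E\nabla\Phi(Z)=0$, and $\mathbb E\|Zx\|\le\sqrt{2d_u}\,\|x\|$ for every $x$.

*Proof:* We compute
$$\nabla\Phi(z)=\frac{nz}{\Phi},\qquad\nabla^2\Phi(z)=\frac n\Phi I-\frac{n^2zz^\top}{\Phi^3}.$$
Since $\Phi\ge\max\{n,\sqrt n\|z\|_F\}$, the gradient has norm at most $\sqrt n$, and $0\preceq\nabla^2\Phi\preceq I$. The mean of $\nabla\Phi(Z)$ is zero by symmetry.

For coordinates $i,k$, integration by parts gives $\mathbb E[Z_i\,\partial_k\Phi(Z)]=\mathbf 1\{i=k\}$. Equivalently, $\mathbb E[Z_iZ_k/\Phi(Z)]=\mathbf 1\{i=k\}/n$. Therefore
$$\mathbb E\frac{\|Z\|_F^2}{\Phi}=1,\qquad\mathbb E\frac{\|Zx\|^2}{\Phi}=\frac{d_u\|x\|^2}n,\qquad\mathbb E\Phi=\mathbb E\frac{n^2+n\|Z\|_F^2}{\Phi}\le2n.$$
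Cauchy–Schwarz now gives $(\mathbb E\|Zx\|)^2\le\mathbb E[\|Zx\|^2/\Phi]\cdot\mathbb E\Phi\le2d_u\|x\|^2$. ∎

**Lemma 3** (Cost of Moving the Comparator). For every $\mu$, the map $M\mapsto\Delta(\delta_M,\mu)$ is $2\rho\Theta$-Lipschitz on $\mathcal B$.

*Proof:* Fix $j$, and write $\sigma=\sigma_j$ and $p=p_{j,\mu}$. Entropy is invariant under translation, so
$$\psi(M):=\mathrm{KL}(p_{j,\delta_M}\|p)=\text{const}-\mathbb E\ln p(M+\sigma Z).$$
Differentiating the mixture $p$ gives
$$-\nabla\ln p(y)=\frac1\sigma\sum_{M'}\omega_{M'}(y)\,\nabla\Phi\Big(\frac{y-M'}\sigma\Big),$$
where the weights $\omega_{M'}(y)\propto\mu(M')e^{-\Phi((y-M')/\sigma)}$ sum to one. This gradient has norm at most $\sqrt n/\sigma$. We may thus differentiate under the expectation, and $\|\nabla\psi\|_F\le\sqrt n/\sigma$.

Using $\mathbb E\nabla\Phi(Z)=0$, we can also write
$$\nabla\psi(M)=\frac1\sigma\,\mathbb E\sum_{M'}\omega_{M'}(M+\sigma Z)\Big[\nabla\Phi\Big(Z+\frac{M-M'}\sigma\Big)-\nabla\Phi(Z)\Big].$$
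For $M\in\mathcal B$, each bracket has norm at most $2\rho/\sigma$ by Lemma 2. The two estimates give
$$\sigma_j^2\|\nabla\psi(M)\|_F\le\min\{2\rho,\sqrt n\,\sigma_j\}=\rho\min\{2,2^{-j}\sqrt{d_x}\}\le2\rho\theta_j^2.$$
Divide by $\theta_j$, sum over $j$, and use (1) and the convexity of $\mathcal B$. ∎

**Lemma 4** (The Divergence Controls Filtered Losses). If $\ell_t$ satisfies (5) and $\|x_t\|\le X$, then for all $\mu,\nu$,
$$|\mu(\ell_t)-\nu(\ell_t)|\le3LX\sqrt{d_u\Theta\,\Delta(\nu,\mu)}+5LX\rho/\tau.$$

*Proof:* Let $\ell$ be the function $\ell_t-\ell_t(M^\circ)$ clipped to $[-LX\rho,LX\rho]$. It still satisfies (5). Clipping has no effect on $\mathcal B$, so it suffices to prove the claim for $\ell$.

Let $(H_jf)(M)=\mathbb Ef(M+\sigma_jZ)$. These convolution operators commute. Put
$$h_0=H_1\ell,\qquad h_j=H_{j+1}\ell-H_{j-1}\ell\quad(1\le j\le J).$$
Since $H_jh_j=H_jH_{j+1}\ell-H_{j-1}H_j\ell$ for $j\ge1$, the following sum telescopes:
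$$\sum_{j=0}^JH_jh_j=H_JH_{J+1}\ell.\tag{10}$$

We have $\|h_0\|_\infty\le LX\rho=LX\sqrt{d_u}\,\sigma_0$. For $j\ge1$, use the same $Z$ in both terms of $h_j$. Then (5) and Lemma 2 give $\|h_j\|_\infty\le LX\sqrt{2d_u}\,(\sigma_{j-1}-\sigma_{j+1})$. Thus, for all $j\ge0$,
$$\|h_j\|_\infty\le\tfrac3{\sqrt2}LX\sqrt{d_u}\,\sigma_j.$$
In the same way,
$$\|\ell-H_JH_{J+1}\ell\|_\infty\le LX\sqrt{2d_u}\,(\sigma_J+\sigma_{J+1})\le\tfrac3{\sqrt2}LX\rho/\tau.\tag{11}$$

Write $\mathrm{KL}_j=\mathrm{KL}(p_{j,\nu}\|p_{j,\mu})$. By Pinsker's inequality,
$$|\mu(H_jh_j)-\nu(H_jh_j)|=\Big|\int h_j\,(p_{j,\mu}-p_{j,\nu})\Big|\le\|h_j\|_\infty\sqrt{2\mathrm{KL}_j}\le3LX\sqrt{d_u}\,\sigma_j\sqrt{\mathrm{KL}_j}.$$
Cauchy–Schwarz and (1) give $\sum_{j=0}^J\sigma_j\sqrt{\mathrm{KL}_j}\le\sqrt{\Theta\,\Delta(\nu,\mu)}$. Combining this with (10) and (11) proves the claim, since $3\sqrt2<5$. ∎

**Lemma 5** (Three-Point Inequality). For every distribution $\nu$ on $\mathcal G$, the MSD update satisfies
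$$\eta\big(\mu_{t+1}(\ell_t)-\nu(\ell_t)\big)\le\Delta(\nu,\mu_t)-\Delta(\nu,\mu_{t+1})-\Delta(\mu_{t+1},\mu_t).$$

*Proof:* Since $\Phi$ is $\sqrt n$-Lipschitz, any two distributions on $\mathcal B$ satisfy $|\ln(p_{j,\nu}/p_{j,\mu})|\le2\rho\sqrt n/\sigma_j$. The objective in Algorithm 1 is therefore continuous on the simplex, so it has a minimizer. The same bound lets us take directional derivatives under the integral, including at the boundary of the simplex.

The derivative at $\mu_{t+1}$ in the direction $\nu-\mu_{t+1}$ is nonnegative:
$$0\le\eta\big(\nu(\ell_t)-\mu_{t+1}(\ell_t)\big)+\sum_{j=0}^J\frac{\sigma_j^2}{\theta_j}\int(p_{j,\nu}-p_{j,\mu_{t+1}})\ln\frac{p_{j,\mu_{t+1}}}{p_{j,\mu_t}}.$$
Each integral equals
$$\mathrm{KL}(p_{j,\nu}\|p_{j,\mu_t})-\mathrm{KL}(p_{j,\nu}\|p_{j,\mu_{t+1}})-\mathrm{KL}(p_{j,\mu_{t+1}}\|p_{j,\mu_t}).\qquad∎$$

### B. Discussion on Computational Cost

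The first bound in (3) uses only the gradient learners, at a cost of $O(\log T)$ projections per step. Each MSD update is a convex program in up to $(3T)^n$ variables, which we assume is solved exactly. The number of variables is polynomial in $T$ for a fixed system, but exponential in $n$.

Polynomial dependence on the dimension is unlikely even for a single saturated input. We use the following assumption of Daniely and Vardi [26] and adapt their encoding of index tuples as examples.

**Assumption 4** (Local Pseudorandom Generators [26]). For every $s>1$, there are $k$ and $\chi:\{0,1\}^k\to\{0,1\}$ with the following property as $q\to\infty$. Draw $T=q^s$ independent uniform ordered $k$-tuples $I_t$ of distinct elements of $\{1,\dots,q\}$. Given $(I_t,y_t)_{t\le T}$, no probabilistic polynomial-time test distinguishes the following cases with advantage above $1/3$:

(i) $y_t=\chi(z_{I_t})$ for a hidden uniform $z\in\{0,1\}^q$;

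(ii) the $y_t$ are independent uniform bits.

**Proposition 2** (Computational Barrier). Consider instances with $d_u=1$, $A_t=B_t=0$, $\mathcal U_t=[0,1]$, $\gamma=1/2$, $\kappa=W=d_x$, and $1$-Lipschitz affine losses. Let $C,\epsilon>0$ be constants. Under Assumption 4, no safe polynomial-time controller guarantees on all these instances, with probability at least $2/3$, regret at most $d_x^CT^{1-\epsilon}$ against the comparators with $N_T=0$.

*Proof:* Suppose such a controller exists. Choose an integer $s>\max\{1,C/\epsilon\}$, take $k$ and $\chi$ from Assumption 4, and set $d_x=kq$.

For $I_t=(i_1,\dots,i_k)$, let $x_t$ be the indicator vector of the coordinates $(1,i_1),\dots,(k,i_k)$. These states are produced by $w_t=x_{t+1}$, and $\mathcal V_t=[0,1]$. Use the loss $c_t(x,u)=(2y_t-1)(u-1)$. The test runs the controller and accepts if its total loss is at most $-2^{-k-2}T$.

In case (ii), the controller's losses are martingale differences bounded by $1$. The test accepts with probability $o(1)$.

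In case (i), fix $b$ with $\chi(b)=1$. Such a $b$ exists, since otherwise the two cases are trivially distinguishable. Let the nominal gain $M$ have entry $-\mathbf 1\{z_i\ne b_j\}$ at coordinate $(j,i)$. Then $\|M\|_F\le\sqrt{kq}\le R$, and $-Mx_t$ counts the positions where $z_{I_t}$ differs from $b$.

If $z_{I_t}=b$, the filtered input is $0$ and its loss is $-1$. Otherwise the filtered input is $1$ and its loss is $0$. By the law of large numbers, applied first to $z$ and then to the tuples, at least $2^{-k-1}T$ steps have $z_{I_t}=b$ with probability $1-o(1)$.

The assumed regret is $(kq)^CT^{1-\epsilon}=o(T)$, so the test accepts with probability at least $2/3-o(1)$. This contradicts Assumption 4. ∎
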